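# Optimal energy-aware and nested bi-Lipschitz embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a matrix with $r$ rows and energy $b$ can approach the least distortion that this energy allows on the $M$ secants of a data set. Put $k=\min\{r,b\}$ and $\varepsilon(x)=\min\{1,\sqrt{\ln(e+M/x^2)/x}\}$. For $r$ up to a constant fraction of the number of points, the worst-case excess distortion is $\Theta(k\varepsilon(r)/r)$. We also construct one sequence of rows whose every prefix, with equal weights, has excess $O(k\varepsilon(k)/r)$, and show that this is optimal for such nested designs. At fixed energy the two bounds decay like $r^{-3/2}$ and $r^{-1}$, whereas the guarantee for the AMUSE algorithm of Sadeghian, Bah and Cevher decays like $r^{-1/2}$. Both constructions are deterministic and take polynomial time. Without an energy constraint, the second attains Jain's sharp Johnson–Lindenstrauss bound in all target dimensions simultaneously.

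## I. Introduction

The Johnson–Lindenstrauss (JL) lemma [1] shows that a few random linear measurements nearly preserve all distances in a finite set. Compressed sensing expresses the same requirement through the restricted isometry constant. When training data are available, this constant can be measured, and optimized, on the directions joining the data points.

**Definition 1** ([2]). The *secants* of $p$ distinct points $x_1,\dots,x_p\in\mathbb R^n$ are the $M=\binom p2$ unit vectors $(x_i-x_j)/\|x_i-x_j\|$, $i<j$. Call them $v_1,\dots,v_M$. For a symmetric matrix $B$ let
$$\mathcal A(B)=(v_i^TBv_i)_{i\le M},\qquad \delta(B)=\|\mathcal A(B)-\mathbf 1\|_\infty .$$
A matrix $\Phi$ has *distortion* $\delta(\Phi^T\Phi)$ and *energy* $\|\Phi\|_F^2=\operatorname{tr}\Phi^T\Phi$.

Sadeghian, Bah and Cevher [3] seek a matrix with $r$ rows, energy at most $b$ and nearly minimal distortion. Their algorithm AMUSE is deterministic. It is also *nested*, a feature they call the digital fountain property: it produces rows $\phi_1,\phi_2,\dots$, and the design with $r$ measurements is
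$$B_r=\frac1r\sum_{t\le r}\phi_t\phi_t^T .$$
Their main theorem bounds the excess over the optimal distortion by a term of order $\sqrt{\ln M/r}$.

This paper replaces that term by the optimal one, both for nested designs and for a prescribed number of rows. The designs remain deterministic and never exceed the energy budget.

**Notation.** PSD means positive semidefinite, and $\langle X,Y\rangle=\operatorname{tr}XY$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless subscripted. For $x>0$ put
$$\Lambda(x)=\ln(e+M/x^2),\qquad \omega(x)=\sqrt{\Lambda(x)/x},\qquad \varepsilon(x)=\min\{1,\omega(x)\}.$$
For $t\ge1$ we have $\Lambda(tx)\le\Lambda(x)$ and $\Lambda(x/t)\le(1+2\ln t)\Lambda(x)$. Hence
$$\omega(tx)\le t^{-1/2}\omega(x),\qquad \omega(x/t)\le 2t^{3/4}\omega(x),\qquad \Lambda(x/t)\le t^2\Lambda(x).\tag{1}$$
Writing $\rho(\ell,k)=\min\{\ell/k,k/\ell\}$, we obtain
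$$\min\{\ell,k\}\,\omega(\ell)\le 2\rho(\ell,k)^{1/4}\,k\omega(k),\qquad \sum_{\ell=1,2,4,\dots}\rho(\ell,k)^a\le\frac2{1-2^{-a}}\quad(a>0).\tag{2}$$
Running times refer to real arithmetic, with elementary functions and eigendecomposition as primitives.

**Outline.** Section II states the problem and compares the results with earlier work. Section III describes the algorithms. Section IV proves their guarantees and the matching lower bounds, and Section V concludes.

## II. Background and problem description

Our benchmark is
$$\delta^*(b)=\min\{\delta(B):B\succeq0,\ \operatorname{tr}B\le b\}.\tag{3}$$
This semidefinite program has no rank constraint, so a guarantee against $\delta^*(b)$ also holds against the best matrix of rank $r$. The *excess* of a design $Y$ is $\delta(Y)-\delta^*(b)$.

Learning embeddings from secants was proposed in [2] and developed in [3], [4]. Gaussian rank reduction [5] gives error $O(\sqrt{\ln M/r})$, and deterministic JL constructions [6], [7] reach the same rate. Błasiok and Tsourakakis [8] reduce the error by keeping a principal subspace exactly and projecting only the residual.

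The strongest general bound we know is due to Jain [9], who obtains error $O(\varepsilon(r))$ by a random walk on symmetric matrices. It matches the lower bounds of Larsen–Nelson [10] and Alon–Klartag [11], which concern unlimited energy. Jain's construction is randomized, serves one target dimension at a time, and does not involve $b$. With $k=\min\{r,b\}$, the bounds compare as follows.

| Design | Order of error | Deterministic | Nested |
|---|---|---|---|
| AMUSE [3] | $\sqrt{\ln M/r}$ | yes | yes |
| Jain [9] | $\varepsilon(r)$ | no | no |
| Theorem 1(a) | $(k/r)\,\varepsilon(r)$ | yes | no |
| Theorem 1(b) | $(k/r)\,\varepsilon(k)$ | yes | yes |

We borrow several ideas. From [9] comes iterated rank reduction by a contraction with many eigenvalues $\pm1$, a matrix form of the Lovett–Meka walk [12]. We steer the walk with the deterministic multiplicative weights method of Levy, Ramadas and Rothvoss [13]. Theorem 1(a) combines these with the deflation idea of [8]. Recursive halving is a standard way to control prefixes in discrepancy theory [14].

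Two points require further arguments.

- Stacking embeddings of doubling sizes controls $B_r$ only at the ends of blocks. To control every prefix, we split a PSD matrix exactly into two parts that *both* have about half its rank, and keep the accumulated rank surplus bounded over the recursion.
- When energy is scarce, even the optimal design may shorten every secant. A lower bound must then find a secant that is shortened further. The two-sided conclusions of [10], [11] do not provide one.

## III. Proposed design and algorithms

The algorithms round a given PSD matrix $B$, for instance a solution of (3).

### A. Splitting a matrix

> **Algorithm 1: WALK**
>
> **Input:** $u_1,\dots,u_M\in\mathbb R^m$, a symmetric $m\times m$ matrix $D$, a real $s\ge6$.
>
> **Initialize** $H=0$ and $\theta=s\sqrt{\Lambda(s)/m}$. Let $A_1,\dots,A_{2M}$ be the matrices $\pm u_iu_i^T/\|u_i\|^2$ (zero if $u_i=0$).
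>
> **While** the span $U$ of the eigenvectors of $H$ with eigenvalues in $(-1,1)$ has dimension at least $s$:
>
> 1. Set $w_j=\exp(\theta\langle A_j,H\rangle)$.
> 2. Let $\mathcal G$ be the space of symmetric matrices with range in $U$ that are orthogonal to $I$, $D$, $H$, $\sum_jw_jA_j$, and the $\min\{2M,\lfloor s^2/8\rfloor\}$ matrices $A_j$ of largest weight.
> 3. Choose $G\in\mathcal G$ with $\|G\|_F=1$ minimizing $\sum_jw_j\langle A_j,G\rangle^2$.
> 4. Replace $H$ by $H+\tau G$, for the largest $\tau\le1/\theta$ such that $-I\preceq H+\tau G\preceq I$.
>
> **Return** $H$.

For $X\succeq0$ and $s\ge6$, define $\mathrm{SPLIT}(X,s)$ as follows. Write $X=X'+FF^T$, where $X'$ is the spectral part of $X$ with eigenvalues above $\operatorname{tr}X/s$, and $F$ has full column rank. Run WALK with $u_i=F^Tv_i$ and $D=F^TF$, and return
$$X_\pm=\tfrac12\,(X\pm FHF^T).$$
If $X=X'$, return $X_\pm=X/2$.

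### B. A prescribed number of rows

The constants $c_0$ and $C_2$ below are fixed in Section IV.

> **Algorithm 2: REDUCE$(B,r)$**
>
> 1. Write $B=P+T$, where $P$ is the spectral part with the $\lfloor r/2\rfloor$ largest eigenvalues (all of them, if there are fewer).
> 2. If $\omega(r)>c_0$, return $P$.
> 3. While $m=\operatorname{rank}T>r/2$, replace $T$ by $2T_+$, where $T_\pm=\mathrm{SPLIT}(T,m/8)$.
> 4. Return $P+T$.

### C. Nested rows

The next procedure turns a matrix into an ordered block of $L$ rows, where $L$ is a power of two.

> **Algorithm 3: BLOCK$(Y,L)$**
>
> 1. Set $\kappa=\min\{L,b\}$, $E=C_2\kappa\omega(\kappa)$ and $\eta_\ell=\rho(\ell,\kappa)^{1/24}/600$.
> 2. Build a binary tree with root $(LY,L)$. A node $(X,\ell)$ with $\ell>E$ has children $(X_+,\ell/2)$ and $(X_-,\ell/2)$, given by $\mathrm{SPLIT}(X,\eta_\ell\ell)$.
> 3. At each leaf $(X,\ell)$, write $X=\sum_{t\le\ell}\psi_t\psi_t^T$ with vectors of equal norm.
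> 4. Return these vectors, reading the leaves from left to right.

If $\omega(b)\le1$, the nested design is the concatenation of
$$\mathrm{BLOCK}(\mathrm{REDUCE}(B,L/2),L),\qquad L=2,4,8,\dots$$
If $\omega(b)>1$, it is enough to schedule the eigenvectors of $B$, as described in the proof of Theorem 1(b).

## IV. Analysis

### A. Approximation guarantees

**Theorem 1.** *Let $v_1,\dots,v_M\in\mathbb R^n$ be any unit vectors and let $b\ge1$. Let $B\succeq0$ satisfy $\operatorname{tr}B\le b$ and $\|\mathcal A(B)\|_\infty\le2$. For an integer $r\ge1$ write $k=\min\{r,b\}$.*

*(a) There is a PSD matrix $Y$ of rank at most $r$ and trace at most $b$ with*
$$\|\mathcal A(Y-B)\|_\infty\le C\,\frac kr\,\varepsilon(r).$$

*(b) There is a sequence $\phi_1,\phi_2,\dots$ with $\|\phi_t\|^2\le b$ such that, for all $r$ simultaneously,*
$$\|\mathcal A(B_r-B)\|_\infty\le C\,\frac kr\,\varepsilon(k).$$

*The matrix $Y$ and the first $r$ rows are computed deterministically in time polynomial in $n$, $M$ and $r$.*

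The normalization loses nothing: a general $B$ can be divided by $\|\mathcal A(B)\|_\infty$, which is at most its trace. The proof uses three lemmas.

**Lemma 1.** *WALK stops after at most $m+s^2\Lambda(s)$ iterations. Its output satisfies $-I\preceq H\preceq I$ and $\operatorname{tr}H=\langle D,H\rangle=0$. It has fewer than $s$ eigenvalues in $(-1,1)$, and*
$$|u_i^THu_i|\le9\|u_i\|^2\,\frac{\sqrt{m\Lambda(s)}}s\qquad(i\le M).$$

*Proof.* In every iteration,
$$\dim\mathcal G\ge s^2/2-s^2/8-4\ge s^2/4.$$
The space $U$ is invariant under $H$, and $G$ vanishes on $U^\perp$. Thus $\tau>0$, and eigenvectors with eigenvalues $\pm1$ are preserved. A step with $\tau<1/\theta$ creates a new such eigenvector, so there are at most $m$ of these steps.

Since $G\perp H$, each step adds $\tau^2$ to $\|H\|_F^2$, which never exceeds $m$. Hence $\sum\tau^2\le m$, and at most $m\theta^2=s^2\Lambda(s)$ steps have $\tau=1/\theta$. The two linear identities hold because $G\perp I,D$.

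It remains to bound the quadratic forms. Let $W=\sum_jw_j$. As $\|A_j\|_F\le1$, the form minimized in step 3 has trace at most $W$ on $\mathcal G$. Its minimum is therefore at most $4W/s^2$. Also $|\theta\tau\langle A_j,G\rangle|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $G\perp\sum_jw_jA_j$, we see that a step multiplies $W$ by at most $1+4\theta^2\tau^2/s^2$. So at all times
$$W\le2M\exp(4\theta^2m/s^2)=2Me^{4\Lambda(s)}.$$

A weight that changes in a step is not among the $\lfloor s^2/8\rfloor$ largest. It is thus at most $8W/s^2$ before the step, and it grows by a factor of at most $e$. All weights start at $1$, so they always satisfy
$$w_j\le\max\{1,\ 16e\,(M/s^2)\,e^{4\Lambda(s)}\}\le e^{9\Lambda(s)}.$$
This gives $\langle A_j,H\rangle\le9\Lambda(s)/\theta$ for all $j$, which is the claim. ∎

**Lemma 2.** *Let $X\succeq0$ have rank $m$. The outputs of $\mathrm{SPLIT}(X,s)$ are PSD, sum to $X$, have equal traces, and have rank at most $m/2+2s$. Moreover,*
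$$|v_i^T(X_\pm-X/2)v_i|\le5\min\Big\{v_i^TXv_i,\ \frac{\operatorname{tr}X}s\Big\}\frac{\sqrt{m\Lambda(s)}}s .$$

*Proof.* We have $2X_\pm=X'+F(I\pm H)F^T\succeq0$ and $\operatorname{tr}FHF^T=\langle D,H\rangle=0$.

Let $n_+$, $n_-$ and $n_0$ count the eigenvalues of $H$ that equal $1$, equal $-1$, and lie in between. Since $\operatorname{tr}H=0$, we have $|n_+-n_-|\le n_0$. Hence $2n_\pm\le n_++n_-+n_0\le m$, and $\operatorname{rank}(I\pm H)\le m/2+s$. Adding $\operatorname{rank}X'\le s$ gives the rank bound.

Finally, $\|u_i\|^2=v_i^TFF^Tv_i$ is at most both $v_i^TXv_i$ and $\operatorname{tr}X/s$. Apply Lemma 1. ∎

*Proof of Theorem 1(a).* In REDUCE, the initial tail $T$ has operator norm at most $b/(\lfloor r/2\rfloor+1)\le2b/r$. Since also $T\preceq B$,
$$t_i:=v_i^TTv_i\le2k/r.$$
If $\omega(r)>c_0$, discarding $T$ costs at most $2k\varepsilon(r)/(c_0r)$, as required.

Suppose $\omega(r)\le c_0$. We will choose $c_0\le1/10$, so that $r\ge100$ and every call to SPLIT has $m/8\ge6$. By Lemma 2, an iteration preserves the trace of $T$ and reduces its rank to at most $3m/4$. It multiplies each $v_i^TTv_i$ by a factor within $80\,\omega(m/8)$ of $1$.

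The ranks at which iterations occur decrease geometrically and exceed $r/2$. By (1), the relative errors therefore sum to at most
$$80\,\omega(r/16)\sum_{j\ge0}(3/4)^{j/2}\le C_1\omega(r).$$
Take $c_0=\min\{1/10,1/C_1\}$. The product of the factors then lies in $[1-C_1\omega(r),\,1+2C_1\omega(r)]$. The error on $v_i$ is at most $2C_1\omega(r)t_i$, which proves (a). In both cases the output also satisfies
$$\|\mathcal A(Y)\|_\infty\le6.\tag{4}$$
∎

**Lemma 3.** *Let $L$ be a power of two. Let $Y\succeq0$ satisfy (4), $\operatorname{rank}Y\le L/2$ and $\operatorname{tr}Y\le b$. Then $\mathrm{BLOCK}(Y,L)$ returns $\psi_1,\dots,\psi_L$ with $\|\psi_t\|^2=\operatorname{tr}Y$ and $\sum_t\psi_t\psi_t^T=LY$. With $\kappa=\min\{L,b\}$, they satisfy*
$$\Big\|\mathcal A\Big(\sum_{j\le t}\psi_j\psi_j^T-tY\Big)\Big\|_\infty\le8C_2\,\kappa\omega(\kappa)\qquad(0\le t\le L).$$

*Proof.* Sums over $\ell$ run over the powers of two up to $L$. Put
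$$d_\ell=35\,\eta_\ell^{-3}\min\{\ell,\kappa\}\,\omega(\ell).$$
By (2), $d_\ell\le C\rho(\ell,\kappa)^{1/8}\kappa\omega(\kappa)$. We may therefore fix $C_2$, with $C_2^{23/24}\ge3600$, such that
$$\sum_\ell d_\ell\le E=C_2\kappa\omega(\kappa).$$
The second part of (2) also gives $4\sum_\ell\eta_\ell\le1/2$.

Since $\kappa\omega(\kappa)\ge\sqrt\kappa\ge1$, any $\ell>E$ has $\ell\ge C_2$ and $\rho(\ell,\kappa)\ge1/\ell$. Thus $\eta_\ell\ell\ge\ell^{23/24}/600\ge6$, and all calls to SPLIT are valid.

*The nodes.* We claim that every node $(X,\ell)$ satisfies $\operatorname{tr}X=\ell\operatorname{tr}Y$ and
$$\operatorname{rank}X\le\ell\Big(\frac12+4\sum_{\ell'>\ell}\eta_{\ell'}\Big)\le\ell,\qquad \|\mathcal A(X-\ell Y)\|_\infty\le\sum_{\ell'>\ell}d_{\ell'}\le E.\tag{5}$$
This holds at the root. Suppose it holds at a node with $\ell>E$. Then $\|\mathcal A(X)\|_\infty\le7\ell$. Lemma 2 gives the trace and rank claims for the children. Together with (1) and $\min\{\ell,b\}=\min\{\ell,\kappa\}$, it also gives
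$$\|\mathcal A(X_\pm-X/2)\|_\infty\le5\min\{7\ell,\,b/\eta_\ell\}\,\frac{\sqrt{\ell\Lambda(\eta_\ell\ell)}}{\eta_\ell\ell}\le d_\ell.\tag{6}$$
This proves the remaining claim for the children.

*The leaves.* By (5), a leaf has a factorization $X=FF^T$ with $\ell$ columns, whose mean squared norm is $\operatorname{tr}Y$. If the norms are unequal, take one column above the mean and one below. Rotate this pair of columns until one has squared norm exactly $\operatorname{tr}Y$, which is possible by continuity and preserves $FF^T$. At most $\ell-1$ of these standard rotations give the required vectors.

*The prefixes.* For a node $(X,\ell)$, let $R_t$ be the sum of its first $t$ outer products minus $(t/\ell)X$. At a leaf, both terms lie between $0$ and $X$, so
$$\|\mathcal A(R_t)\|_\infty\le6\ell+E\le7E.$$
At an internal node, let $R^\pm$ denote the same quantities for the children. Then
$$R_t=\begin{cases}R^+_t+\dfrac{2t}\ell\,(X_+-X/2),&t\le\ell/2,\\[2mm] R^-_{t-\ell/2}+\Big(2-\dfrac{2t}\ell\Big)(X_+-X/2),&t\ge\ell/2.\end{cases}$$
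By (6), each level adds at most $d_\ell$ to the bound. At the root it is at most $7E+\sum_\ell d_\ell\le8E$. ∎

*Proof of Theorem 1(b).* Write $S_r=\sum_{t\le r}\phi_t\phi_t^T$. We must show that $\|\mathcal A(S_r-rB)\|_\infty\le Ck\varepsilon(k)$.

Suppose first that $\omega(b)\le1$. Use the blocks of Section III-C, with $Y_\ell=\mathrm{REDUCE}(B,\ell/2)$. Let row $r$ belong to the block of length $L$. The earlier blocks contain $L-2$ rows, so $L\le2r$. Lemma 3 and part (a) give
$$\begin{aligned}\|\mathcal A(S_r-rB)\|_\infty&\le\sum_{\ell=2,4,\dots,L}\ell\,\|\mathcal A(Y_\ell-B)\|_\infty+C\kappa\omega(\kappa)\\&\le C\sum_{\ell=2,4,\dots,L}\min\{\ell,b\}\,\omega(\ell)+C\kappa\omega(\kappa).\end{aligned}$$
Here $\min\{\ell,b\}\le2\min\{\ell,k\}$ and $\kappa\le2\min\{\kappa,k\}$. By (2), the right side is at most $Ck\omega(k)$.

This suffices when $k=b$, since then $\omega(k)=\varepsilon(k)$. When $k=r$, positivity and (4) give $\|\mathcal A(S_r)\|_\infty\le12L\le24r$. The error is therefore also at most $24k$, and the smaller of the two bounds is at most $Ck\varepsilon(k)$.

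Suppose now that $\omega(b)>1$, so that $\varepsilon(k)=1$. Write $B=b\sum_{j\ge1}\pi_j\xi_j\xi_j^T$ with orthonormal $\xi_j$, and put $\pi_0=1-\sum_{j\ge1}\pi_j$ and $\xi_0=0$. For any finite probability vector $\pi$, Tijdeman's greedy rule [15] produces a sequence of indices in which the number of occurrences of $j$ among the first $r$ terms differs from $r\pi_j$ by less than $1$, for all $j$ and $r$.

Emit the zero row at the first occurrence of $j$, and $\sqrt b\,\xi_j$ at each later one. Among the first $r$ terms, the number of later occurrences of $j$ lies in $[r\pi_j-2,\,r\pi_j]$. Hence $0\preceq rB-S_r\preceq2bI$, and also $rB-S_r\preceq rB$. The error is at most $2k$.

The first $r$ rows require $O(r)$ calls to SPLIT inside BLOCK, and at most $n$ in each call to REDUCE. Step 3 of WALK is an eigenvector computation, so Lemma 1 gives polynomial time. ∎

**Corollary 1.** *For every data set and every $b\ge1$, there is a design with $r$ rows, energy at most $b$ and distortion at most $\delta^*(b)+Ck\varepsilon(r)/r$. There is also a nested design with $\operatorname{tr}B_r\le b$ and*
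$$\delta(B_r)\le\delta^*(b)+C\,\frac{k\,\varepsilon(k)}r\qquad\text{for all }r\ge1.$$

*Proof.* A minimizer $B$ of (3) has $\delta(B)\le\delta(0)=1$, so $\|\mathcal A(B)\|_\infty\le2$. Apply Theorem 1. ∎

Solving (3) approximately adds only the solver's error. To reach excess $\alpha\le1$, it suffices to take $O((b/\alpha)^{2/3}\ln^{1/3}(2M))$ rows, or $O(\sqrt{b\ln(2M)}/\alpha)$ nested rows. The bound in [3] requires order $\alpha^{-2}\ln(2M)$ rows.

**Corollary 2** (nested JL lemma). *For any $p$ points there is a sequence of rows, computable deterministically in polynomial time, with*
$$\delta(B_r)\le C\sqrt{\frac{\ln(2+p/r)}r}\quad(r\le p),\qquad \delta(B_r)\le\frac{C\sqrt p}r\quad(r\ge p).$$

*Proof.* Apply Theorem 1(b) with $b=p$ to the orthogonal projection onto the span of the secants. ∎

### B. Lower bounds

Both rates are optimal, even for the complete secant set of $p$ points. In this subsection $M=\binom p2$.

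**Theorem 2.** *There are constants $c,C_0>0$ with the following properties.*

*(a) If $p\ge C_0r$, there is a set of $p$ points such that, for every $b\ge1$, every PSD matrix $Y$ of rank at most $r$ and trace at most $b$ satisfies*
$$\delta(Y)\ge\delta^*(b)+c\,\frac{\min\{r,b\}}r\,\varepsilon(r).$$

*(b) If $512\le b\le p/C_0$, there is a set of $p$ points with $\delta^*(b)=0$ such that, for every sequence of rows and every integer $r\ge b$, some $r'\in[r,2r]$ satisfies*
$$\delta(B_{r'})\ge c\,\frac b{r'}\,\varepsilon(b).$$

For $r\le b$ the two rates of Theorem 1 coincide, so part (a) covers nested designs in that range. The proof rests on a one-sided estimate.

**Lemma 4.** *Let $p\ge C_0r$ and $n=512r$. There are $z_1,\dots,z_q\in\mathbb R^n$, with $2q+1\le p$ and $\frac1q\sum_jz_jz_j^T=I$, and a number $\gamma\in[c\,\varepsilon(r),1/2]$, such that the following holds. For every PSD matrix $Y$ of rank at most $r$, some secant $v$ of $\{0,\pm z_1,\dots,\pm z_q\}$ has*
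$$v^TYv\le(1-\gamma)\operatorname{tr}Y/n.$$

*Proof.* Put $K=\lfloor\min\{e^r,(p/r)^{1/4}\}\rfloor$ and $q=C_3nK^2$, where $C_3$ is a large integer. If $C_0$ is large enough, then $K\ge2$ and $2q+1\le p$. Since $\Lambda(r)\le2\ln(p/r)$, we also have
$$\ln K\ge r\,\varepsilon(r)^2/16.\tag{7}$$

*The points.* Draw independent standard Gaussian vectors $g_1,\dots,g_q\in\mathbb R^n$, and let $\Gamma=\frac1q\sum_jg_jg_j^T$. For large $C_3$, each of the following has probability at least $0.9$.

1. $\frac12I\preceq\Gamma\preceq2I$.
2. At least $3q/4$ of the samples have $\|g_j\|^2\ge n/2$.
3. For every intersection of at most $K$ slabs $\{g:|h^Tg|\le a\}$, the fraction of samples in it is within $0.01$ of its Gaussian measure.

The first is the standard covariance estimate [16]. The second follows from Chebyshev's and Markov's inequalities. For the third, intersections of $2K$ half-spaces have VC dimension $d=O(nK\ln K)$ [17], and the expected uniform deviation over a class of VC dimension $d$ is $O(\sqrt{d/q})$ [16].

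Fix a sample with all three properties and set $z_j=\Gamma^{-1/2}g_j$. We may assume that the points $0,\pm z_j$ are distinct. Property 3 is uniform, so it applies to slabs that depend on the sample.

The case $Y=0$ is trivial, so normalize $\operatorname{tr}Y=n$. Suppose that $0<\gamma\le1/2$ and that the quadratic form of $Q=Y-(1-\gamma)I$ is nonnegative on all secants. We will show that
$$\gamma\ge c_1\sqrt{\ln K/n}.\tag{8}$$
By (7), the lemma then follows on choosing $\gamma=\frac12\min\{1,c_1\sqrt{\ln K/n}\}$.

The numbers $z_j^TQz_j$ are nonnegative and have mean $\operatorname{tr}Q=\gamma n$. Nonnegativity on $z_i\pm z_j$ gives
$$2|z_i^TQz_j|\le z_i^TQz_i+z_j^TQz_j\qquad\text{for all }i,j.\tag{9}$$

*A separated subset.* Let $\Pi$ be the orthogonal projection onto $\ker Y$. Call $z_j$ *good* if
$$z_j^TQz_j\le8\gamma n,\qquad \|z_j-\Pi z_j\|^2\le8r,\qquad \|z_j\|^2\ge n/4.$$
The mean of $\|z_j-\Pi z_j\|^2$ is $\operatorname{rank}Y\le r$. By Markov's inequality and properties 1 and 2, at least half of the $z_j$ are good. Every good point has $\|\Pi z_j\|^2\ge n/8$.

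We choose good points $x_1,\dots,x_K$ successively. To each chosen point $x_l$ attach the slab
$$\big\{g:\ |(\Gamma^{-1/2}\Pi x_l)^Tg|\le\|\Pi x_l\|^2/2\big\}.$$
Its complement has Gaussian measure at most $2\exp(-\|\Pi x_l\|^2/16)\le2e^{-4r}$. Since $2Ke^{-4r}\le0.1$, property 3 shows that more than half of the samples lie in all the slabs attached so far. One such sample has a good $z_j$, which we take as the next point.

For $l<l'$ this construction gives $(\Pi x_l)^Tx_{l'}\le\|\Pi x_l\|^2/2$, and therefore
$$\|\Pi(x_l-x_{l'})\|\ge\|\Pi x_l\|/2\ge\sqrt{n/32}.$$
As $\Pi Q=-(1-\gamma)\Pi$, the vectors $h_l=\Gamma^{-1/2}Qx_l$ are at pairwise distance at least $\sqrt n/16$.

*Averaging.* Let $Z(g)=\max_l|h_l^Tg|$, and let $\mu$ be its standard Gaussian mean. Sudakov's inequality [16] gives $\mu\ge c\sqrt{n\ln K}$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}Z\le\max_l\|h_l\|^2\le\frac\pi2\mu^2.$$
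By the Paley–Zygmund inequality, $\Pr(Z>\mu/2)\ge1/(4+2\pi)>0.09$. The set $\{Z\le\mu/2\}$ is an intersection of $K$ slabs, so property 3 yields
$$\frac1q\sum_jZ(g_j)\ge0.04\,\mu.$$
On the other hand, $Z(g_j)=\max_l|x_l^TQz_j|\le4\gamma n+\frac12z_j^TQz_j$ by (9). The same average is thus at most $4.5\,\gamma n$, which proves (8). ∎

*Proof of Theorem 2.* (a) Take the points of Lemma 4 and add arbitrary points until there are $p$.

If $b\le n$, the matrix $(b/n)I$ shows that $\delta^*(b)\le1-b/n$. Lemma 4 gives $\delta(Y)\ge1-(1-\gamma)b/n$. The excess is at least $\gamma b/(512r)$.

If $b\ge n$, then $\delta^*(b)=0$. Let $t=\operatorname{tr}Y/n$. Since $\frac1q\sum_jz_jz_j^T=I$, some $j$ has $z_j^TYz_j\ge t\|z_j\|^2$, so $\delta(Y)\ge t-1$. Lemma 4 gives $\delta(Y)\ge1-(1-\gamma)t$. Eliminating $t$, we obtain
$$\delta(Y)\ge\gamma/2,\tag{10}$$
whatever the trace of $Y$. This proves (a).

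(b) Use the point set of (a) for the rank $r_0=\lfloor b/512\rfloor$. Its dimension is at most $b$, so $\delta^*(b)=0$. The matrix
$$Y=\frac{(r+r_0)B_{r+r_0}-rB_r}{r_0}$$
is PSD and has rank at most $r_0$. By (10) and the triangle inequality,
$$(r+r_0)\,\delta(B_{r+r_0})+r\,\delta(B_r)\ge r_0\,\delta(Y)\ge c\,r_0\,\varepsilon(r_0).$$
Since $r_0\ge b/1024$ and $\varepsilon(r_0)\ge\varepsilon(b)$, one of $r$ and $r+r_0$ serves as $r'$. ∎

## V. Conclusions

The worst-case excess distortion of an energy-constrained embedding has order $k\varepsilon(r)/r$ when the number of rows is prescribed. It has order $k\varepsilon(k)/r$ when one equally weighted sequence must serve every $r$. Nesting thus costs only a constant factor while $r\le b$, and it changes the exponent from $3/2$ to $1$ beyond that point.

The results are theoretical, and we have not optimized the constants. The algorithms are heavier than AMUSE, since they start from a solution of (3) and use full eigendecompositions. It remains open to reach these rates with its small memory use, and to find the exact order of the excess for $p/C_0<r<p-1$.
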